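# FREQUENTIST MODEL AVERAGING WITH ESTIMATED WEIGHTS AND EXPONENTIALLY MANY CANDIDATE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model averaging theory of Mitra, Lian, Mitra, Liang and Xie (2018) gives a normal limit for a fixed number of candidate models and fixed weights, after an unknown bias has been subtracted. In practice the weights minimize an estimated mean squared error, and the error of the estimator is measured from the true value. We derive the large-sample law of this estimator with no restriction on the biases and with a growing number $K$ of candidates. The main assumption is a Lindeberg condition at the level $\sqrt n/\log K$. It permits $\log K=o(\sqrt n)$ for bounded influence functions and $\log K=o(\sqrt n/\log n)$ for sub-exponential ones, and we show that neither range can be enlarged. The fixed-weight theorem is a special case. For a scalar parameter we also settle when normality survives estimation of the weights: the averaging estimator is asymptotically normal if and only if it is asymptotically equivalent to the full-model estimator. The conditions are verified for all-subsets averaging in linear and logistic regression with nearly $\sqrt n$ covariates.

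**Keywords:** Asymptotic distribution; Estimated weights; High-dimensional central limit theorem; Lindeberg condition; Model averaging estimators.

## 1 Introduction

Model averaging replaces the choice of one model by a weighted combination of several. Small models have low variance but may be biased, and the weights are meant to balance the two effects. Because the balance is unknown, the weights are computed from the same data as the estimators they combine. A distribution theory for the method has to account for this dependence.

Hjort and Claeskens (2003) developed such a theory when all biases are of order $n^{-1/2}$. Mitra et al. (2018) removed the restriction on the biases. Their Theorem 1 states that, for fixed candidates and fixed weights, the averaging estimator is asymptotically normal around the same average of the pseudo-true values. They then choose the weights by minimizing a plug-in estimate of the mean squared error (MSE). The theorem does not determine the law of the resulting estimator. The weights need not converge to constants, and even when they do, the centering term is random and need not be negligible. The theorem also keeps the number of candidates fixed, although $q$ optional parameters generate $2^q$ of them.

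In this paper we obtain the law of the estimator with its estimated weights, centered at the true value. The biases are arbitrary, and the number of candidates may be as large as $\exp\{o(\sqrt n)\}$. This threshold is exact. For a scalar parameter we further show that the law is normal only when averaging has no first-order effect. That happens, for example, as soon as two candidates have fixed biases of opposite signs.

Limit laws for plug-in weights with a fixed number of candidates go back to Hjort and Claeskens (2003). They were developed by Liu (2015), Charkhi et al. (2016) and Zhang and Liu (2024), and these are the closest earlier results. Zhang and Liu (2019) and Yu et al. (2024) treated fixed parameters and weights based on overall fit. Pötscher (2006) and Cheng et al. (2019) allowed arbitrary parameter sequences when two estimators are averaged. In growing dimension, Wan et al. (2025) gave a Gaussian approximation for a debiased averaging estimator, and Yu et al. (2026) gave risk bounds. Guerre and Wang (2026) studied many independent subsample estimators with estimated inverse-variance weights. Our candidates are arbitrarily dependent and arbitrarily biased, and they may far outnumber the observations.

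On the probabilistic side, Chernozhukov et al. (2026) found the optimal Gaussian approximation over rectangles in $\mathbb R^K$. For bounded standardized coordinates their bound is of order $n^{-1/2}\log(eK)\,\mathbb E\|Z\|_\infty$, where $Z$ is the approximating Gaussian vector. In general it requires $\log K=o(n^{1/3})$. Our estimator solves a convex program over the simplex, so its law is not described by rectangles, and we show that it can be approximated beyond that range. The proof reduces the program to boundedly many maxima and compares their expectations.

Section 2 gives the framework and the main results. Section 3 treats linear and logistic regression. Section 4 shows that the growth condition is sharp, and Section 5 discusses what remains open. All proofs are in the Appendices.

## 2 General Framework

### 2.1 Notations and Set up

The observations $y_1,\dots,y_n$ are independent, and their law has parameter $\beta=(\theta,\gamma)\in\mathbb R^{p+q}$. Each candidate in a set $\mathcal M$ estimates $\theta$ and some components of $\gamma$, and holds the other components at given values. Put $K=|\mathcal M|$ and $L=\log(2K)$. The target is $\mu_{\rm true}=\mu(\beta_{\rm true})\in\mathbb R^\ell$. The dimension $\ell$ is fixed, while $p$, $q$, $\mathcal M$, $\mu$ and $\beta_{\rm true}$ may depend on $n$.

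Let $\hat\mu_k$ be the maximum likelihood estimator of $\mu$ in model $k$, and let $\mu_k^*$ be its pseudo-true value. One candidate $F$, normally the full model, is the pilot, and $\mu_F^*=\mu_{\rm true}$. If the pilot is misspecified, Theorems 1 and 2 hold with $\mu_F^*$ in place of $\mu_{\rm true}$. Define
$$U_k=\sqrt n(\hat\mu_k-\mu_k^*),\qquad b_k=\sqrt n(\mu_k^*-\mu_{\rm true}),\qquad \hat\Delta_k=\sqrt n(\hat\mu_k-\hat\mu_F)=b_k+U_k-U_F .$$

Weights $w$ range over the probability simplex on $\mathcal M$, whose vertices are denoted by $e_k$. For an array $(x_k)$ we write $x_w=\sum_kw_kx_k$. For a $K\times K$ matrix $V$ we write $V(w,w')=w^\top Vw'$ and $V(w)=V(w,w)$. The Euclidean norm is $|\cdot|$.

Let $\hat V(w)/n$ estimate the trace of the variance of $\hat\mu_w$. The estimated weights and the averaging estimator are
$$\hat w\in\arg\min_w\{\rho(\hat\Delta_w)+\hat V(w)\},\qquad \hat\mu_{\rm ave}=\sum_k\hat w_k\hat\mu_k. \tag{2.1}$$
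Here $\rho:\mathbb R^\ell\to[0,\infty)$ is fixed, $\rho(0)=0$, and $\rho(z)-c_0|z|^2$ is convex for some $c_0>0$. The choice $\rho(z)=|z|^2$ gives the plug-in MSE weights of Mitra et al. (2018). With $\hat\tau=\hat\Delta_{\hat w}=\sqrt n(\hat\mu_{\rm ave}-\hat\mu_F)$, the quantity of interest is
$$T_n=\sqrt n(\hat\mu_{\rm ave}-\mu_{\rm true})=U_F+\hat\tau .$$

### 2.2 Main Results

We use three conditions.

**(B1)** There are centered arrays $(\psi_{ki})_{k\in\mathcal M}$, independent over $i$, such that $S_k=n^{-1/2}\sum_i\psi_{ki}$ satisfies $\max_k|U_k-S_k|\to0$ in probability. Also $\max_k\mathbb E|S_k|^2\le\bar v$ for a constant $\bar v$.

**(B2)** The matrix $\hat V$ is positive semidefinite, and $\max_{k,l}|\hat V_{kl}-V_{kl}|\to0$ in probability, where $V_{kl}=\mathbb E\,S_k^\top S_l$.

**(B3)** For every $\epsilon>0$, the variables $Y_{ki}=|\psi_{ki}|\,\mathbb I\{|\psi_{ki}|>\epsilon\sqrt n/L\}$ satisfy
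$$\mathbb E\max_k\frac1{\sqrt n}\sum_iY_{ki}+L\max_k\frac1n\sum_i\mathbb EY_{ki}^2\to0 .$$

In a regular likelihood model, $\psi_{ki}$ is the centered score of observation $i$ multiplied by $-\nabla\mu\,H_k^{-1}$, where $H_k$ is the expected Hessian. Condition (B1) is then the usual linear expansion. For bounded $K$, (B3) is the Lindeberg condition, because its first term is at most $K/\epsilon$ times its second.

For growing $K$, tail bounds suffice. Let $\|\xi\|_{(\alpha)}=\inf\{c:\mathbb E\exp(|\xi/c|^\alpha)\le2\}$, and let $\|\xi\|_{(\infty)}$ be the essential supremum of $|\xi|$.

**Proposition 1.** *Let $1\le\alpha\le\infty$, and suppose that $\max_{k,i}\|\psi_{ki}\|_{(\alpha)}$ is bounded. Then (B3) holds if*
$$L\,(\log n)^{1/\alpha}=o(\sqrt n). \tag{2.2}$$

Let $(G_k)$ be a centered Gaussian array with the covariance of $(S_k)$. The Gaussian version of (2.1) is
$$\Delta_k=b_k+G_k-G_F,\qquad w^\circ\in\arg\min_w\{\rho(\Delta_w)+V(w)\},\qquad\tau_n=\Delta_{w^\circ}. \tag{2.3}$$
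By strict convexity of $\rho$, the values $\tau_n$ and $V(w^\circ)$ do not depend on the choice of minimizer. The same is true of $\hat\tau$ and $\hat V(\hat w)$.

**Theorem 1.** *Assume (B1)–(B3), and let the biases $b_k$ be arbitrary. For every bounded Lipschitz function $\phi$ on $\mathbb R^{2\ell+1}$,*
$$\sup_w\Big|\,\mathbb E\phi\big(U_w,\;T_n,\;\hat V(\hat w)\big)-\mathbb E\phi\big(G_w,\;G_F+\tau_n,\;V(w^\circ)\big)\Big|\to0. \tag{2.4}$$

The first coordinate in (2.4) is the bias-corrected average with fixed weights. The second is the error of the estimator actually used, and the third is the variance that would be reported for it. The matrix $V$ may be singular. Since the true parameter may depend on $n$, the convergence is uniform over any class of distributions on which (B1)–(B3) hold uniformly.

The next result tells when the approximating law is normal. For $\ell=1$ put
$$\omega_n^+=\mathbb E\max_k\Delta_k,\qquad \omega_n^-=\mathbb E\max_k(-\Delta_k).$$
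These numbers measure how far the candidate estimates extend on each side of the pilot.

**Theorem 2.** *Let $\rho(z)=|z|^2$.*

*(a) For every data set and every positive semidefinite $\hat V$, we have $|\hat\tau|\le\hat V_{FF}^{1/2}/2$.*

*Assume in addition (B1)–(B3), $\ell=1$ and $V_{FF}\to\sigma^2>0$.*

*(b) $T_n$ converges to a normal law, of any mean and variance, if and only if $\sqrt n(\hat\mu_{\rm ave}-\hat\mu_F)\to0$ in probability. The limit is then $\mathcal N(0,\sigma^2)$.*

*(c) If $\omega_n^+\to\infty$ and $\omega_n^-\to\infty$, then $T_n$ is asymptotically normal. If both sequences are bounded, then $T_n$ is asymptotically normal if and only if $\min_wV(w)\to\sigma^2$.*

Thus the plug-in weights never produce a normal limit with a smaller variance than the full model. By (a), the interval $\hat\mu_{\rm ave}\pm(z+\tfrac12)(\hat V_{FF}/n)^{1/2}$ contains the full-model Wald interval with critical value $z$, whatever the candidates are. A bound of type (a) for two estimators appears in Oberst et al. (2022).

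### 2.3 Connection to the development of Mitra et al. (2018)

Suppose that $p$, $q$ and $\mathcal M$ are fixed. The proof of Theorem 1 of Mitra et al. (2018) starts from (B1). Their condition (A1), in the squared form used in that proof, implies (B3). The first coordinate of (2.4) is then their theorem. It does not involve the pilot or $\hat V$, so for this purpose one may take any candidate as $F$ and put $\hat V=V$.

If $b$ and $V$ also converge, the second coordinate gives a limit of the form found by Hjort and Claeskens (2003). For biases that do not shrink, it gives the following result.

**Corollary 1.** *Let $\ell=1$ and $\rho(z)=z^2$, and assume (B1)–(B3). Suppose that $\mathcal M$ and $\delta_k=\mu_k^*-\mu_{\rm true}$ do not depend on $n$, and that $V\to V^\infty$. Let $Z\sim\mathcal N(0,V^\infty)$. Let $\tau_0$ be the value of $Z_w-Z_F$ at a minimizer of $(Z_w-Z_F)^2+V^\infty(w)$ over weights supported on $\{k:\delta_k=0\}$. Then*
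$$T_n\xrightarrow{\ D\ }\begin{cases}Z_F+\tau_0&\text{if all }\delta_k=0,\\ Z_F+\max(\tau_0,0)&\text{if all }\delta_k\ge0\text{ and some }\delta_k>0,\\ Z_F+\min(\tau_0,0)&\text{if all }\delta_k\le0\text{ and some }\delta_k<0,\\ Z_F&\text{if both signs occur.}\end{cases}$$
*In the last case, $\hat V(\hat w)\to\sigma_*^2=\min\{V^\infty(w):\delta_w=0\}$ in probability.*

In the two middle cases the biased models receive total weight $O_P(n^{-1/2})$, and yet they enter the limit law. In the last case the reported variance tends to the best variance of an unbiased average, while the actual limit has the full-model variance $\sigma^2$. When $\sigma>0$, the interval $\hat\mu_{\rm ave}\pm z\{\hat V(\hat w)/n\}^{1/2}$ therefore has limiting coverage $2\Phi(z\sigma_*/\sigma)-1$. This is below the nominal level whenever $\sigma_*<\sigma$.

## 3 Model Averaging in Regression Models

Let $(x_i,y_i)$ be independent and identically distributed, with $x_i\in\mathbb R^d$, $d=p+q$, and $\mathbb E(y_i\mid x_i)=g(x_i^\top\beta_{\rm true})$. The target is $\mu(\beta)=g(x^{*\top}\beta)$. The set $\mathcal M$ is any collection of subsets of the covariates that contains the full model.

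Write $x_{ki}$ and $x_k^*$ for the subvectors used by model $k$, and $\hat\beta_k$ for its estimator. We use the sandwich estimator $\hat V_{kl}=n^{-1}\sum_i\hat\psi_{ki}\hat\psi_{li}$, where
$$\hat\psi_{ki}=g'(x_k^{*\top}\hat\beta_k)\,x_k^{*\top}\hat J_k(\hat\beta_k)^{-1}x_{ki}\{y_i-g(x_{ki}^\top\hat\beta_k)\},\qquad \hat J_k(\beta)=\frac1n\sum_ig'(x_{ki}^\top\beta)x_{ki}x_{ki}^\top. \tag{3.1}$$
The regularity condition (R), which asks for sub-Gaussian data and a well-conditioned design, is stated in Appendix A.1.

### 3.1 Prediction in Linear Regression

Here $g(s)=s$, and $\hat\beta_k$ is the least squares estimator.

**Corollary 2.** *Under (R), conditions (B1)–(B3) hold if $d=o(\sqrt n)$ and $L\log n=o(\sqrt n)$. In particular, all $2^q$ models may be used when $p=o(\sqrt n)$ and $q=o(\sqrt n/\log n)$.*

As an illustration, suppose that $\mathbb Ex_ix_i^\top=I$, that the errors have unit variance and are independent of the covariates, and that all optional coefficients vanish. With all subsets as candidates,
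$$\omega_n^\pm=(2\pi)^{-1/2}\sum_{j>p}|x_j^*| .$$
Take $p$ fixed, $q\to\infty$ and $x_j^*=d^{-1/2}$. Theorem 2 gives $T_n\to\mathcal N(0,1)$ in distribution. The narrow model is correct here and has variance $p/d\to0$ on the same scale, so the estimated weights recover none of the available gain.

### 3.2 Estimation in Logistic Regression

Here $y_i\in\{0,1\}$ and $g(s)=e^s/(1+e^s)$. The residuals are bounded, which weakens the growth condition.

**Corollary 3.** *Under (R), conditions (B1)–(B3) hold if $d=o(\sqrt n)$ and $L\sqrt{\log n}=o(\sqrt n)$. In particular, all $2^q$ models may be used when $p=o(\sqrt n)$ and $q=o(\sqrt{n/\log n})$.*

The condition $d=o(\sqrt n)$ is the classical one for a single maximum likelihood estimator; cf. Portnoy (1988). Fitting all subsets and estimating their weights costs at most a logarithmic factor relative to it.

## 4 Sharpness of the Growth Condition

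The level $\epsilon\sqrt n/L$ in (B3) cannot be raised, even when all candidates are correct and $V$ is known.

Fix $\kappa>0$ and a sequence $q\to\infty$ with $q\le\kappa\sqrt n$. Put $B_n=\kappa\sqrt n/q$. Each observation is a pair $(z_i,C_i)$ of independent variables. The variable $z_i\in\{-1,1\}$ has mean $\gamma_0$. The variable $C_i\in\{0,\dots,q\}$ has $\mathbb P(C_i=j)=\gamma_j$ for $j\ge1$. The true values are $\gamma_0=0$ and $\gamma_j=1/n$.

The candidates are all subsets $k\subset\{0,\dots,q\}$, and omitted parameters are held at their true values. We take $\mu=\gamma_0+B_n\sum_{j\ge1}\gamma_j$, $\rho(z)=z^2$ and $\hat V=V$.

**Theorem 3.** *In this model (B1) and (B2) hold, and $|\psi_{ki}|\le2\kappa\sqrt n/L$ for large $n$. For $Z\sim\mathcal N(0,1)$ let*
$$\mathcal T_r=Z-\operatorname{sign}(Z)\,\frac{(|Z|-r)_+}{1+Z^2}.$$
*Then $T_n\xrightarrow{D}\mathcal T_{\kappa/e}$, whereas $G_F+\tau_n\xrightarrow{D}\mathcal T_{\kappa/\sqrt{2\pi}}$. These laws differ, so (2.4) fails. For $1\le\alpha\le\infty$ and $q=\lfloor\kappa\sqrt n/(\log n)^{1/\alpha}\rfloor$, the norms $\|\psi_{ki}\|_{(\alpha)}$ are uniformly bounded.*

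Since $\kappa$ is arbitrary, $o(\sqrt n)$ in (2.2) cannot be replaced by any positive multiple of $\sqrt n$. This holds for every $\alpha$, so the logarithmic factor in (2.2) is also necessary.

## 5 Discussion

We have extended the limit theorem of Mitra et al. (2018) to estimated weights, to centering at the true value, and to the largest number of candidates possible under each tail condition. The approximating law depends on the biases $b_k$, which in general cannot be estimated consistently. Theorem 1 therefore describes the estimator but does not justify simulating (2.3) with estimated biases; cf. the impossibility result of Pötscher (2006). The interval given after Theorem 2 is valid but conservative.

Three questions remain open. We have not obtained a rate in (2.4). The characterization of normality is proved only for a scalar parameter. Finally, Theorem 3 concerns the general framework, and the logarithmic factors in Corollaries 2 and 3 may be removable for those particular models.

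## Appendices

### A.1. Regularity Conditions and Standard Tools

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Section 3 uses the following condition.

**(R)** For all $u\in\mathbb R^d$, $\|u^\top x_i\|_{(2)}\le C|u|$ and $\mathbb E(u^\top x_i)^2\ge c|u|^2$. Moreover $\|y_i\|_{(2)}$, $|\beta_{\rm true}|$ and $|x^*|$ are at most $C$.

Besides the minimax theorem and the inequalities of Bernstein and Hoeffding, we use three classical facts.

1. A marginal of a log-concave function is log-concave (Prékopa, 1973).
2. Every convex body $\mathcal D\subset\mathbb R^\ell$ contains an ellipsoid whose dilation by the factor $\ell$ about its center contains $\mathcal D$ (John, 1948).
3. Let $M$ be a finite-valued supremum of jointly Gaussian variables with arbitrary means and variances at most $s^2$. Then $\mathbb P(|M-\mathbb EM|>x)\le2e^{-x^2/(2s^2)}$. This is Gaussian concentration (Boucheron et al., 2013, Chapter 5).

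**Proof of Proposition 1.** For $\alpha=\infty$, all $Y_{ki}$ vanish for large $n$. Let $\alpha<\infty$, and let $B$ bound the norms. Then $\mathbb Ee^{|\psi_{ki}|/B}\le2e$, and (2.2) gives $\mathbb P(Y_{ki}\ne0)\le n^{-4}$ for large $n$. By the Cauchy–Schwarz inequality, $\mathbb EY_{ki}^2\le Cn^{-2}$ and $\mathbb Ee^{Y_{ki}/(2B)}\le1+Cn^{-2}$. Independence and Jensen's inequality give
$$\mathbb E\max_k\sum_iY_{ki}\le2B(\log K+C/n)=o(\sqrt n).$$
Both terms in (B3) therefore tend to zero. ∎

### A.2. Two Lemmas

The first lemma compares expected maxima, with no condition on the variances and no factor $\log n$. Smoothing a maximum and replacing summands one at a time are standard; see Chatterjee (2005) and Chernozhukov et al. (2013). Step 3 absorbs the Taylor error by a perturbation of either sign. It is closely related to the entropy perturbation that Chernozhukov et al. (2026) use for rectangle probabilities.

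**Lemma 1.** *Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^N$ with $\|X_i\|_\infty\le\delta$. Let $\Gamma_1,\dots,\Gamma_n$ be independent centered Gaussian vectors with the same covariances. For every $a\in\mathbb R^N$,*
$$\Big|\mathbb E\max_j\Big(a+\sum_iX_i\Big)_j-\mathbb E\max_j\Big(a+\sum_i\Gamma_i\Big)_j\Big|\le1800\,\delta\log N .$$

**Proof.** By scaling, take $\delta=1$. Put $\kappa=100$, $\nu=1/(16\kappa)$ and $\Lambda(x)=\nu^{-1}\log\sum_je^{\nu x_j}$. Consider any function $u(x)=\mathbb E\Lambda(x+\Gamma_0)$ with $\Gamma_0$ centered Gaussian, and let $\pi_j=\partial_ju$.

The function $\partial_j\Lambda=\exp\{\nu(x_j-\Lambda)\}$ is log-concave, so $\pi_j$ is log-concave by Prékopa's theorem. Direct differentiation gives
$$\pi_j>0,\qquad\sum_j\pi_j=1,\qquad\|\nabla\log\pi_j\|_1\le2\nu,\qquad0\preceq\nabla^2u\preceq\nu\operatorname{diag}(\pi).$$
Fix a point $y$. Write $\pi_j=\pi_j(y)$, $g_j=\nabla\log\pi_j(y)$, $A=\nabla^2u(y)$ and $D=\operatorname{diag}(\pi)$. Then $(Az)_j=\pi_jg_j^\top z$ and $\sum_j\pi_jg_j=0$. Also
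$$I(z):=\sum_j\pi_j(g_j^\top z)^2=z^\top AD^{-1}Az\le\nu^2z^\top Dz. \tag{A.1}$$

*Step 1: a bounded increment.* Let $\|z\|_\infty\le2$, and put $r_j=\pi_j(y+z)-\pi_j-\pi_jg_j^\top z$. Log-concavity gives $\pi_j(y+z)\le\pi_je^{g_j^\top z}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $r_j\le\pi_j(g_j^\top z)^2$. The $r_j$ sum to zero, so $\sum_j|r_j|\le2I(z)$. Applying this to $sz$ and integrating over $0\le s\le1$ gives
$$\big|u(y+z)-u(y)-\pi^\top z-\tfrac12z^\top Az\big|\le\tfrac43I(z). \tag{A.2}$$

*Step 2: a Gaussian increment.* Let $X$ be centered with $\|X\|_\infty\le1$, and let $\Gamma$ be centered Gaussian with the same covariance. Put $v_j=\mathbb E(g_j^\top X)^2$ and $J=\sum_j\pi_jv_j=\mathbb EI(X)$. We claim that
$$\big|\mathbb Eu(y+\Gamma)-u(y)-\tfrac12\mathbb EX^\top AX\big|\le34J. \tag{A.3}$$

For $0\le t\le1$ let $u^t=\mathbb Eu(\cdot+\sqrt t\,\Gamma)$ and $\pi_j^t=\partial_ju^t$. The function $u^t$ has the same form as $u$. Fix $z$ with $\|z\|_\infty\le1$, and put
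$$\lambda_j=g_j^\top z,\qquad\bar\lambda_j=z^\top\nabla\log\pi_j^t(y),\qquad\bar\pi_j=\pi_j^t(y).$$
Both $|\lambda_j|$ and $|\bar\lambda_j|$ are at most $1/8$. For $s\in\{-1,0,1\}$, log-concavity of $\pi_j$ gives $\pi_j^t(y+sz)\le\pi_je^{s\lambda_j+v_j/2}$. Hence
$$r_j^s:=\pi_j^t(y+sz)-\pi_j-s\pi_j\lambda_j\le2\pi_j(\lambda_j^2+v_j).$$
These numbers again sum to zero over $j$, so $\sum_j|r_j^s|\le4\{I(z)+J\}$.

Let $\eta_j=\bar\pi_j\bar\lambda_j-\pi_j\lambda_j$. Log-concavity of $\pi_j^t$ gives $\pi_j^t(y\pm z)\le\bar\pi_j(1\pm\bar\lambda_j+\bar\lambda_j^2)$. Using both signs, we obtain
$$|\eta_j|\le\bar\pi_j\bar\lambda_j^2+\sum_s|r_j^s| .$$
We also have the identity $\bar\pi_j\bar\lambda_j^2=(\lambda_j+\bar\lambda_j)\eta_j+\pi_j\lambda_j^2-\lambda_j\bar\lambda_jr_j^0$. Together they give $\frac34|\eta_j|\le\pi_j\lambda_j^2+2\sum_s|r_j^s|$. It follows that
$$|z^\top\{\nabla^2u^t(y)-A\}z|=\Big|\sum_jz_j\eta_j\Big|\le34\{I(z)+J\}.$$
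The heat equation gives $\mathbb Eu(y+\Gamma)-u(y)=\frac12\int_0^1\mathbb E\,X^\top\nabla^2u^t(y)X\,dt$, and (A.3) follows.

*Step 3: a corrected increment.* Fix $\varsigma\in\{-1,1\}$. Put $\Xi_j=g_j^\top X-v_j/2$ and $\tilde X=X-\varsigma\kappa\Xi$. Then $\|\Xi\|_\infty\le3\nu$, so $\|\tilde X\|_\infty\le2$. We have
$$\mathbb E\pi^\top\Xi=-J/2,\qquad\mathbb E\,\Xi^\top AX=J,\qquad\mathbb E\,\Xi^\top D\,\Xi\le2J .$$
The last bound gives $0\le\frac12\kappa^2\mathbb E\,\Xi^\top A\,\Xi\le\kappa J/16$. With (A.1) it also gives $\mathbb EI(\tilde X)\le3J$. By (A.2) and (A.3),
$$\varsigma\{\mathbb Eu(y+\tilde X)-\mathbb Eu(y+\Gamma)\}\le\big(\tfrac\kappa2-\kappa+\tfrac\kappa{16}+4+34\big)J\le0. \tag{A.4}$$

*Step 4: summation.* Let $u_i(x)=\mathbb E\Lambda(x+\sum_{m>i}\Gamma_m)$. Put $y^{(0)}=a$ and $y^{(i)}=y^{(i-1)}+X_i-\varsigma\kappa\Xi_i$, where $\Xi_i$ is built as in Step 3 from $u_i$, $y^{(i-1)}$ and $X_i$. Conditioning on the past, (A.4) gives
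$$\varsigma\{\mathbb Eu_i(y^{(i)})-\mathbb Eu_{i-1}(y^{(i-1)})\}\le0 .$$
Let $R=\sum_i\Xi_i$. Sum over $i$, and use $\Lambda(x+\kappa R)\le\Lambda(x)+\kappa\max_jR_j$. For either sign, the result is
$$\varsigma\Big\{\mathbb E\Lambda\Big(a+\sum_iX_i\Big)-\mathbb E\Lambda\Big(a+\sum_i\Gamma_i\Big)\Big\}\le\kappa\,\mathbb E\max_jR_j .$$
Conditionally on the past, $\mathbb Ee^{\Xi_{ij}/2}\le(1+v_j/4)e^{-v_j/4}\le1$. Hence $\mathbb Ee^{R_j/2}\le1$ and $\mathbb E\max_jR_j\le2\log N$. Finally $0\le\Lambda(x)-\max_jx_j\le16\kappa\log N$. The total error is at most $18\kappa\log N$. ∎

The second lemma is deterministic. Let $(x_k)$ be an array in $\mathbb R^\ell$ with $x_F=0$. Let $V$ be positive semidefinite with diagonal entries at most $\bar v$. Define
$$\mathcal E(a)=\max_w\{a^\top x_w-\rho(x_w)-V(w)\},\qquad h(t)=\max_w\{t^\top x_w-V(w)\}.$$
Let $w^\circ$ attain $\mathcal E(0)$, and put $\tau=x_{w^\circ}$. Let $\rho^*$ be the convex conjugate of $\rho$.

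**Lemma 2.** *There are constants $C$ and $R$, depending only on $\rho$ and $\bar v$, such that the following hold for $|a|\le1$.*

*(i) $|\tau|\le C$ and $0\le\mathcal E(a)-\mathcal E(0)-a^\top\tau\le C|a|^2$.*

*(ii) If two pairs $(x,V)$ as above differ by at most $\eta\le1$ in every entry, then their values of $\mathcal E(a)$ differ by at most $C\eta$.*

*(iii) $\mathcal E(a)=\min_t\{h(t)+\rho^*(a-t)\}\le R$. Every minimizer satisfies $|t|\le R$ and $h(t)\le R$.*

**Proof.** Strong convexity gives $\rho(z)\ge c_0|z|^2$. Comparison with $w=e_F$ shows that every maximizer in $\mathcal E(a)$ has $c_0|x_w|^2-|x_w|\le\bar v$, and so $|x_w|\le C$. Since $\rho$ is Lipschitz on bounded sets, (ii) follows. Strong convexity also gives
$$\rho(x_w)+V(w)\ge-\mathcal E(0)+c_0|x_w-\tau|^2,$$
which yields the upper bound in (i). The lower bound follows by taking $w=w^\circ$.

We have $a^\top z-\rho(z)=\inf_t\{t^\top z+\rho^*(a-t)\}$. The minimax theorem then gives the identity in (iii). The function $\rho^*$ is finite, nonnegative and coercive. Also $h\ge-\bar v$ and $h(0)\le0$. Comparison with $t=0$ gives the remaining claims. ∎

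### A.3. Proof of Theorem 1

It suffices to prove (2.4) along an arbitrary sequence of weights $w=w_n$. We say that two sequences of random vectors *merge* if the difference of their expectations tends to zero for every bounded Lipschitz function.

*Step 1: truncation.* By a diagonal argument, (B3) holds with some sequence $\epsilon_n\to0$ in place of $\epsilon$. Let $S_k'$ be the sum over $i$ of the centered versions of
$$n^{-1/2}\psi_{ki}\,\mathbb I\{|\psi_{ki}|\le\epsilon_n\sqrt n/L\}.$$
Its summands are bounded by $2\epsilon_n/L$. The first term of (B3) gives $\mathbb E\max_k|S_k-S_k'|\to0$.

Let $(G,G')$ be centered Gaussian with the covariance of $(S,S')$. The second term of (B3) gives
$$\mathbb E\max_k|G_k-G_k'|\le C\big(L\max_k\mathbb E|S_k-S_k'|^2\big)^{1/2}\to0 .$$

Let $\mathcal E^S,h^S$ be the functions of Lemma 2 for $x_k=b_k+S_k'-S_F'$. Let $\mathcal E^G,h^G$ be those for $x_k=b_k+G_k'-G_F'$. Both pairs use the matrix $V$. By Lemma 2(i), for a unit vector $a$,
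$$a^\top\tau=\{\mathcal E(\epsilon a)-\mathcal E(0)\}/\epsilon+O(\epsilon).$$
Also $V(w^\circ)=-\mathcal E(0)-\rho(\tau)$. The diagonal of $\hat V$ is at most $\bar v+1$ with probability tending to one. In view of (B1), (B2) and Lemma 2(ii), it is therefore enough to prove that
$$\big(S_w',S_F',(\mathcal E^S(a))_{a\in\mathcal A}\big)\quad\text{and}\quad\big(G_w',G_F',(\mathcal E^G(a))_{a\in\mathcal A}\big)\quad\text{merge} \tag{A.5}$$
for every fixed finite subset $\mathcal A$ of the unit ball.

*Step 2: finitely many values of $h$.* Let $\xi^S$ be a vector of fixed length $r$. Each entry is either a coordinate of $S_w'$ or $S_F'$, or a value $h^S(t)$ at a deterministic point with $|t|\le R$. The points may depend on $n$. Let $\xi^G$ be the Gaussian counterpart. We claim that for every $\epsilon>0$,
$$\mathbb P(\xi^S\le s)\le\mathbb P(\xi^G\le s+\epsilon\mathbf 1)+o(1) \tag{A.6}$$
uniformly in $s$, and that the same holds with $S$ and $G$ interchanged.

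We use Maurey's sampling argument (Pisier, 1981). Let $\bar w$ be the empirical distribution of $m$ independent draws from a weight vector $w'$. Then $\mathbb E\bar w=w'$ and $\mathbb EV(\bar w)\le V(w')+\bar v/m$. So $h(t)$ changes by at most $\bar v/m$ if the weights are restricted to multiples of $1/m$. There are at most $K^m$ such weight vectors.

Put $M^S=\max_j(\xi_j^S-s_j)$. Then $(M^S)_+$ is within $\bar v/m$ of a maximum of at most $rK^m+1$ affine functions of $S'$. Their summands are bounded by $C\epsilon_n/L$, and the biases enter only their constant terms. Lemma 1 gives
$$\sup_s|\mathbb E(M^S)_+-\mathbb E(M^G)_+|\le C\frac{\epsilon_n}L\log(rK^m+1)+\frac{2\bar v}m .$$
Letting $n\to\infty$ and then $m\to\infty$ shows that the left side tends to zero. Now (A.6) follows from
$$\epsilon\,\mathbb I\{M>\epsilon\}\le M_+-(M-\epsilon)_+\le\epsilon\,\mathbb I\{M>0\}.$$

Replace each entry $h(t)$ by $h(t)\wedge R\in[-\bar v,R]$. Then (A.6) still holds, since constraints with $s_j\ge R$ can be dropped. The two vectors are now tight, and (A.6) shows that their limits along any common subsequence agree. Hence they merge.

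*Step 3: localization.* The functions $h$ need not be equicontinuous in $n$, so we adapt the norm to them. Let $\bar h=\mathbb Eh^G$ and
$$\mathcal D=\{t:|t|\le R,\ \bar h(t)\le1\}.$$
Since $\bar h$ is finite and convex with $\bar h(0)\le0$, the set $\mathcal D$ is a convex body containing $0$.

John's theorem supplies a Euclidean norm $\|\cdot\|$ and a point $t_0$, both depending on $n$, whose balls satisfy
$$B(t_0,\ell^{1/2})\subset\mathcal D\subset B(t_0,\ell^{3/2}).$$
In particular, $B(t_0,1)$ lies in the convex hull of a set $\mathcal P$ of $2\ell$ points of $\mathcal D$. For $|t|\le R$, convexity gives $t/\max\{1,\bar h(t)\}\in\mathcal D$. Hence
$$\max\{1,\bar h(t)\}\ge\|t\|/(2\ell^{3/2}). \tag{A.7}$$
For such $t$, Gaussian concentration gives $\mathbb P\{|h^G(t)-\bar h(t)|>x\}\le2e^{-cx^2}$.

Fix $\eta>0$. Choose $H\ge R$, independent of $n$, such that
$$\sum_{t\in\mathcal P}\mathbb P\{h^G(t)>H-1\}\le\eta .$$
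For large $\varrho$, take a $\frac12$-net of the sphere $\|t-t_0\|=\varrho$ with at most $(C\varrho)^\ell$ points. Let $\mathcal N$ consist of its points with $|t|\le R$. By (A.7), $\bar h\ge c\varrho$ on $\mathcal N$. We can therefore fix $\varrho$, independent of $n$, such that
$$\sum_{t\in\mathcal N}\mathbb P\{h^G(t)\le H+1\}\le\eta .$$
Apply (A.6) to one point at a time. For each of $h=h^S$ and $h=h^G$, the event
$$h\le H\ \text{on }\mathcal P,\qquad h>H\ \text{on }\mathcal N \tag{A.8}$$
has probability at least $1-2\eta-o(1)$.

On this event the convex set $\mathcal S=\{t:|t|\le R,\ h(t)\le H\}$ contains $B(t_0,1)$. It is also contained in $B(t_0,2\varrho)$. Otherwise, by convexity, it would contain a ball of radius $\frac12$ centered on the sphere above, and hence a point of $\mathcal N$.

*Step 4: discretization.* Take an $\epsilon$-net of $B(t_0,2\varrho)$ with at most $(C\varrho/\epsilon)^\ell$ points, and let $\mathcal N'$ consist of its points with $|s|\le R$. Work on the event (A.8), and let $t\in\mathcal S$. The ball $(1-\epsilon)t+\epsilon B(t_0,1)$ lies in $\mathcal S$ and contains some $s\in\mathcal N'$. For this point,
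$$h(s)\le h(t)+\epsilon(H+\bar v),\qquad|s-t|\le2R\epsilon .$$
The minimizers in Lemma 2(iii) lie in $\mathcal S$, and $\rho^*$ is Lipschitz on bounded sets. So for a small $\epsilon$ independent of $n$, and for all $|a|\le1$,
$$\mathcal E(a)\le\min_{s\in\mathcal N'}\{h(s)\wedge R+\rho^*(a-s)\}\le\mathcal E(a)+\eta .$$
The middle expression is a 1-Lipschitz function of boundedly many values $h(s)\wedge R$ at deterministic points. By Step 2, its two versions merge, jointly with $(S_w',S_F')$ and $(G_w',G_F')$. Since $\eta$ is arbitrary, (A.5) follows. ∎

### A.4. Proof of Theorem 2

*Optimality conditions.* For any array $\Delta$ with $\Delta_F=0$ and any positive semidefinite $V$, a solution of (2.3) with $\rho(z)=|z|^2$ satisfies
$$\tau^\top(\Delta_w-\tau)+V(w^\circ,w-w^\circ)\ge0\quad\text{for all }w. \tag{A.9}$$
We have $V(w^\circ,e_k-w^\circ)\le\{V(w^\circ)V_{kk}\}^{1/2}-V(w^\circ)\le V_{kk}/4$. Hence
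$$\tau^\top\Delta_k\ge|\tau|^2-V_{kk}/4. \tag{A.10}$$
Taking $k=F$ and applying this to $(\hat\Delta,\hat V)$ proves (a).

For (b) and (c), Theorem 1 with $w=e_F$ lets us work in the Gaussian problem. Rescale so that $V_{FF}=1$; then $|\tau_n|\le\frac12$. Put $c_w=V(w,e_F)-1$, and let $w_0$ minimize $V(w)$.

Taking $w=e_F$ in (A.9) gives
$$\tau^2\le-c_{w^\circ}-V(e_F-w^\circ)\le-c_{w^\circ}. \tag{A.11}$$
Now take $w=w_0$. Since $V(w_0,w^\circ-w_0)\ge0$, we get
$$\tau\Delta_{w_0}\ge\tau^2+V(w^\circ-w_0)\ge\tau^2+(c_{w^\circ}-c_{w_0})^2, \tag{A.12}$$
where the last step is the Cauchy–Schwarz inequality.

*A shifted problem.* For $\lambda\in\mathbb R$, replace $\Delta_w$ by $\Delta_w(\lambda)=\Delta_w+\lambda c_w$. Let $\tau_n(\lambda)$ be the resulting value of $\tau$, and let $W(\lambda)\in[0,1]$ be the minimum of the criterion. Since $c_{e_F}=0$, inequalities (A.10)–(A.12) hold for every $\lambda$.

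The function $W$ is locally Lipschitz, and $W'(\lambda)=2\tau_n(\lambda)c_{w^\circ}$ wherever it is differentiable. By (A.11) and (A.12), $W'\le-2|\tau_n(\lambda)|^3$ where $\Delta_{w_0}(\lambda)\ge0$, and $W'\ge2|\tau_n(\lambda)|^3$ elsewhere. These two sets are intervals, because $\Delta_{w_0}(\lambda)$ is affine in $\lambda$. As $0\le W\le1$, it follows that
$$\int_{\mathbb R}|\tau_n(\lambda)|^3\,d\lambda\le1. \tag{A.13}$$

*A normal limit has mean zero and variance one.* Suppose that $G_F+\tau_n\to\mathcal N(m,s^2)$ in distribution. Since $\tau_n$ is bounded, means and moment generating functions converge. Tilting the Gaussian law by $e^{\lambda G_F-\lambda^2/2}$ shifts $\Delta_w$ by $\lambda c_w$. Thus
$$\mathbb Ee^{\lambda\tau_n(\lambda)}=e^{-\lambda^2/2}\,\mathbb Ee^{\lambda(G_F+\tau_n)}\to\exp\{\lambda m+\lambda^2(s^2-1)/2\}.$$
The left side lies between $e^{-|\lambda|/2}$ and $e^{|\lambda|/2}$, so $s=1$.

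If $m\ne0$, Jensen's inequality gives $\liminf_n\mathbb E|\tau_n(\lambda)|^3\ge|m|^3$ for every $\lambda$ of sign opposite to $m$. By Fatou's lemma this contradicts (A.13). Hence $m=0$, and
$$\mathbb E\tau_n\to0,\qquad\mathbb Ee^{\lambda\tau_n(\lambda)}\to1\quad\text{for every }\lambda. \tag{A.14}$$

*A normal limit forces $\tau_n\to0$.* By passing to subsequences, it suffices to treat two cases.

Suppose first that $\omega_n^+\to\infty$. Gaussian concentration gives $\max_k\Delta_k\to\infty$ in probability. By (A.10), the negative part of $\tau_n$ is at most $C/\max_k\Delta_k$, so it tends to zero. Since $\tau_n$ is bounded and $\mathbb E\tau_n\to0$, the positive part tends to zero too. The case $\omega_n^-\to\infty$ is symmetric.

Suppose next that $\omega_n^\pm$ are bounded. We show that $V(w_0)\to1$. If not, then along a subsequence $V(w_0)\le(1-\gamma)^2$ for some $\gamma\in(0,1)$. Since $0\le V(w_0)\le V(w_0,e_F)\le V(w_0)^{1/2}$, this gives $-1\le c_{w_0}\le-\gamma$.

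Let $A=\max_k|\Delta_k|$, and take $\lambda>0$ large. On the event $\{A+\frac12\le\lambda\gamma/2\}$, the shifted problem satisfies
$$|c_{w^\circ}|\le\gamma/2,\qquad-2\lambda\le\Delta_{w_0}(\lambda)<0,$$
where the first bound follows from $|\tau_n(\lambda)|\le\frac12$. By (A.12), $\lambda\tau_n(\lambda)\le-\gamma^2/8$ on this event. Since $\mathbb EA$ is bounded, its complement has probability at most $2e^{-c\lambda^2}$. Thus
$$\mathbb Ee^{\lambda\tau_n(\lambda)}\le e^{-\gamma^2/8}+2e^{\lambda/2-c\lambda^2}.$$
For large $\lambda$ this contradicts (A.14). So $V(w_0)\to1$. Comparison with $e_F$ gives $\tau_n^2\le1-V(w_0)$, and hence $\tau_n\to0$.

This proves (b), whose converse direction is immediate. For (c), if both $\omega_n^\pm\to\infty$, then (A.10) makes both parts of $\tau_n$ vanish without any assumption of normality. If both are bounded, we have just shown that normality implies $V(w_0)\to1$, and that $V(w_0)\to1$ implies $\tau_n\to0$. ∎

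### A.5. Proof of Corollary 1

Couple $G$ and $Z$ so that $G\to Z$. By Theorem 1 and Lemma 2, we may use $(Z,V^\infty)$ in (2.3), with $b_k=\sqrt n\,\delta_k$. Fix the value of $Z$. Let $\mathcal C\subset\mathbb R$ be the convex cone generated by the $\delta_k$, and consider the problem
$$\text{minimize }(Z_w-Z_F+s)^2+V^\infty(w)\quad\text{subject to }\delta_w=0,\ s\in\mathcal C. \tag{A.15}$$

Since $\tau_n$ is bounded, so is $\sqrt n\,\delta_{w^\circ}\in\mathcal C$. Every limit point of $(w^\circ,\sqrt n\,\delta_{w^\circ})$ is therefore feasible for (A.15). Conversely, let $(w,s)$ be feasible with $s\ne0$, and choose $k$ with $s\delta_k>0$. The weights $w'=(1-\epsilon)w+\epsilon e_k$ with $\epsilon=s/(\sqrt n\,\delta_k)$ tend to $w$ and have $b_{w'}=s$. For $s=0$, take $w'=w$. Hence the limit points solve (A.15), and $\tau_n$ converges to the unique optimal value $\tau_\infty$ of $Z_w-Z_F+s$.

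If $\mathcal C=\mathbb R$, then $\tau_\infty=0$ and $V^\infty(w^\circ)\to\sigma_*^2$. In the other cases the feasible weights are those supported on $\{k:\delta_k=0\}$. If $\mathcal C=\{0\}$, then $\tau_\infty=\tau_0$.

Let $\mathcal C=[0,\infty)$. Optimality in $s$ gives $\tau_\infty\ge0$. If $\tau_\infty>0$, it also gives $s=0$, and so $\tau_\infty=\tau_0$. If $\tau_0>0$, the weights defining $\tau_0$ together with $s=0$ satisfy the first-order conditions of (A.15), and again $\tau_\infty=\tau_0$. Thus $\tau_\infty=\max(\tau_0,0)$. The case $\mathcal C=(-\infty,0]$ is symmetric. ∎

### A.6. Proof of Corollaries 2 and 3

The expansion below follows standard lines; see Kuchibhotla et al. (2018) for bounds that are uniform over submodels in linear regression.

*Population quantities.* By (R) and the Paley–Zygmund inequality, $\mathbb P(|u^\top x_i|\ge c)\ge c$ for all unit vectors $u$. For $\beta$ in a bounded set, $\mathbb P(|x_i^\top\beta|>C)\le c/2$ if $C$ is large. So the eigenvalues of $\mathbb Eg'(x_i^\top\beta)x_ix_i^\top$ are bounded away from zero on bounded sets.

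In the linear case, $\mathbb E(x_{ki}^\top\beta_k^*)^2\le\mathbb Ey_i^2$. In the logistic case, the expected negative log-likelihood equals $\log2$ at zero. At $\beta$ it is at least
$$\mathbb E\big[\min\{g(x_i^\top\beta_{\rm true}),1-g(x_i^\top\beta_{\rm true})\}\,|x_i^\top\beta|\big]\ge c|\beta| .$$
In both cases the pseudo-true vectors $\beta_k^*$ exist and satisfy $|\beta_k^*|\le C$.

Put $J_k=\mathbb E\hat J_k(\beta_k^*)$. Define $\psi_{ki}$ by (3.1), with $\beta_k^*$ and $J_k$ in place of their estimates. Then $\|\psi_{ki}\|_{(1)}\le C$ in the linear case and $\|\psi_{ki}\|_{(2)}\le C$ in the logistic case. Proposition 1 gives (B3).

*Empirical bounds.* Put $D=d+\log n$ and $r_n=(D/n)^{1/2}$. Apply Bernstein's inequality on a $\frac14$-net of the unit sphere, and take a union bound over at most $2^d$ models. With probability tending to one, for all $k$,
$$\Big|\frac1n\sum_ix_{ki}\{y_i-g(x_{ki}^\top\beta_k^*)\}\Big|\le Cr_n,\qquad\|\hat J_k(\beta_k^*)-J_k\|_{\rm op}\le Cr_n. \tag{A.16}$$
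With probability tending to one we also have
$$\sup_{|u|=1}\frac1n\sum_i(u^\top x_i)^4\le C,\qquad\frac1n\sum_iy_i^4\le C. \tag{A.17}$$

The second bound in (A.17) is Chebyshev's inequality. For the first, fix $u$, and put $\xi_i=(u^\top x_i)^2$ and $\eta_i=(\xi_i-C\log n)_+$. For suitable constants, $\mathbb Ee^{c\eta_i}\le1+1/n$. Hence, outside an event of probability $e^{-5D}$,
$$\sum_i\eta_i^2\le\Big(\sum_i\eta_i\Big)^2\le CD^2=o(n).$$
Hoeffding's inequality gives $\sum_i(\xi_i-\eta_i)^2\le Cn$ outside an event of probability $\exp(-cn/\log^4n)$. A union bound over a $\frac12$-net of size $5^d$ finishes the argument, because $u\mapsto\{\sum_i(u^\top x_i)^4\}^{1/4}$ is a seminorm.

*Condition (B1).* Since $g''$ is bounded, (A.17) and Hölder's inequality give
$$\|\hat J_k(\beta)-\hat J_k(\beta')\|_{\rm op}\le C|\beta-\beta'| .$$
So $\hat J_k\succeq cI$ on a ball of fixed radius around $\beta_k^*$. Concavity of the likelihood and (A.16) show that $\hat\beta_k$ exists and that $|\hat\beta_k-\beta_k^*|\le Cr_n$ for all $k$. Taylor expansion of the score equation and of $\mu$ now gives
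$$\max_k|U_k-S_k|\le C\sqrt n\,r_n^2=CD/\sqrt n\to0 .$$

*Condition (B2).* The same bounds and the Cauchy–Schwarz inequality give $\max_kn^{-1}\sum_i(\hat\psi_{ki}-\psi_{ki})^2\le Cr_n^2$. It remains to compare $n^{-1}\sum_i\psi_{ki}\psi_{li}$ with $V_{kl}$. Split $\psi_{ki}=\psi_{ki}'+\psi_{ki}''$ into the parts below and above the level $\epsilon_n\sqrt n/L$ of Appendix A.3.

The variables $\psi_{ki}'\psi_{li}'/n$ are bounded by $(\epsilon_n/L)^2$, and their variances sum to at most $\bar v(\epsilon_n/L)^2$. By Bernstein's inequality, their centered sums tend to zero uniformly over the $K^2$ pairs. By (B3),
$$\max_k\frac1n\sum_i(\psi_{ki}'')^2\le\Big(\max_k\frac1{\sqrt n}\sum_i|\psi_{ki}''|\Big)^2\to0$$
in probability, and $\max_k\mathbb E(\psi_{k1}'')^2\to0$. The Cauchy–Schwarz inequality handles the cross terms. ∎

### A.7. Proof of Theorem 3

Let $N_j$ count the observations with $C_i=j$. Put
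$$\zeta_0=n^{-1/2}\sum_iz_i,\qquad\zeta_j=\kappa(N_j-1)/q\quad(j\ge1).$$
Suppose that model $k$ omits $m_k$ cells with total count $N_{(k)}$. For an included cell, its maximum likelihood estimate is
$$\hat\gamma_j=\frac{N_j}n\cdot\frac{n-m_k}{n-N_{(k)}} .$$
Since $\sum_{j\ge1}N_j=O_P(q)$, we get $U_k=\sum_{j\in k}\zeta_j+O_P(q/n)$ uniformly in $k$. So (B1) holds with
$$\psi_{ki}=z_i\,\mathbb I\{0\in k\}+B_n\sum_{j\in k,\,j\ge1}\big(\mathbb I\{C_i=j\}-1/n\big).$$
Moreover $V_{kl}=\mathbb I\{0\in k\cap l\}+O(1/q)$ uniformly, and (B2) is trivial.

We have $|\psi_{ki}|\le1+B_n\le2B_n$, and $L\le q$ for large $n$. This gives the stated bound on $|\psi_{ki}|$. For the last assertion, note that for large $n$
$$|\psi_{ki}|\le2+B_n\mathbb I\{C_i\ne0\},\qquad B_n\le2(\log n)^{1/\alpha},\qquad\mathbb P(C_i\ne0)\le\kappa n^{-1/2}.$$
Hence $\|B_n\mathbb I\{C_i\neq 0\}\|_{(\alpha)}\le8$ for large $n$.

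Put $u_j=\sum_{k\ni j}w_k$. As $w$ ranges over the simplex, $(u_0,\dots,u_q)$ ranges over $[0,1]^{q+1}$. By Lemma 2, we may replace $V(w)$ by $u_0^2$, and $\hat\Delta_w$ by $-(1-u_0)\zeta_0-s$, where $s=\sum_{j\ge1}(1-u_j)\zeta_j$. The variable $s$ ranges freely over the interval
$$\Big[-\sum_{j\ge1}(\zeta_j)_-,\ \sum_{j\ge1}(\zeta_j)_+\Big].$$

The sum of the negative parts is $\kappa/q$ times the number of empty cells. Its mean tends to $\kappa/e$. Its variance is at most $\kappa^2/q$, since the indicators of empty cells are negatively correlated. The sum $\sum_{j\ge1}\zeta_j$ is centered and also has variance at most $\kappa^2/q$. So the interval converges in probability to $[-r,r]$ with $r=\kappa/e$.

In the Gaussian problem, $(N_j-1)_{j\ge1}$ is replaced by a centered Gaussian vector with covariance $I-n^{-1}\mathbf 1\mathbf 1^\top$. The sums of positive and of negative parts then have means tending to $\kappa/\sqrt{2\pi}$. Their variances are $O(1/q)$ by Gaussian concentration. So there $r=\kappa/\sqrt{2\pi}$.

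In both cases the limiting problem is to minimize $\{(1-u)Z+s\}^2+u^2$ over $u\in[0,1]$ and $|s|\le r$. The minimizer is unique and depends continuously on $Z$ and on the endpoints of the interval. If $|Z|\le r$, it is $u=0$, $s=-Z$, and $\tau=0$. If $Z>r$, it is $s=-r$, $u=Z(Z-r)/(1+Z^2)$, and $\tau=-(Z-r)/(1+Z^2)$. The case $Z<-r$ is symmetric. This gives the two limits.

Finally, $|\mathcal T_r|=|Z|-(|Z|-r)_+/(1+Z^2)$ has a mean that is strictly increasing in $r$. The two laws are therefore different. ∎

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Charkhi, A., Claeskens, G. and Hansen, B. E. (2016). Minimum mean squared error model averaging in likelihood models. *Statistica Sinica* 26, 809–840.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Cheng, X., Liao, Z. and Shi, R. (2019). On uniform asymptotic risk of averaging GMM estimators. *Quantitative Economics* 10, 931–979.

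Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. *Journal of the American Statistical Association* 98, 879–899.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204. Interscience.

Kuchibhotla, A. K., Brown, L. D., Buja, A., George, E. I. and Zhao, L. (2018). Uniform-in-submodel bounds for linear regression in a model free framework. arXiv:1802.05801.

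Liu, C.-A. (2015). Distribution theory of the least squares averaging estimator. *Journal of Econometrics* 186, 142–159.

Mitra, P., Lian, H., Mitra, R., Liang, H. and Xie, M. (2018). A general framework for frequentist model averaging. arXiv:1802.03511.

Oberst, M., D'Amour, A., Chen, M., Wang, Y., Sontag, D. and Yadlowsky, S. (2022). Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* 16, 356–366.

Pötscher, B. M. (2006). The distribution of model averaging estimators and an impossibility result regarding its estimation. *IMS Lecture Notes–Monograph Series* 52, 113–129.

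Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Yu, D., Li, W. and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Yu, D., Lian, H., Sun, Y., Zhang, X. and Hong, Y. (2024). Post-averaging inference for optimal model averaging estimator in generalized linear models. *Econometric Reviews* 43, 98–122.

Zhang, X. and Liu, C.-A. (2019). Inference after model averaging in linear regression models. *Econometric Theory* 35, 816–841.

Zhang, X. and Liu, C.-A. (2024). A unified approach to focused information criterion and plug-in averaging method. *Statistica Sinica* 34, 771–792.
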